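# Smooth Stable Trellis Networks in Subpolynomial Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A trellis network turns a recurrent network with memory horizon $M$ into a feed-forward network with about $M$ layers. We show that for smooth, stable cells almost none of this depth is needed. Suppose that the cell is analytic and contracts Euclidean distances by the factor $1-1/M$, and that its dimensions, state bound and smoothness constant are $M^{o(1)}$. Then its states can be computed to any inverse-polynomial accuracy by a causal dilated network with $M^{o(1)}$ layers and $M^{o(1)}$ operations per time step. The units of this network use real arithmetic, comparisons and Taylor polynomials of the cell, and they vary periodically with position. The same holds for the infinite-depth limit of a stable trellis network with a dense kernel. The proof rests on a solver with subpolynomial depth and almost linear work for low-dimensional chains of strongly monotone polynomial equations of bounded degree.

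## 1 Introduction

How deep must a feed-forward network be to do the work of a recurrent one? Bai et al. (2019a) showed that an RNN truncated to $M$ steps is a trellis network: a weight-tied, input-injected convolutional network of depth about $M$. Miller & Hardt (2019) showed that truncation loses little when the RNN is stable. Together these results replace a stable RNN by a feed-forward model, but they spend a layer on every step of memory.

Dilation reaches $M$ steps into the past with only $\log M$ layers, and for linear recurrences this suffices. For nonlinear cells there is an obstacle. A long composition of cells has no evident short description, even when each cell is smooth. Stability does not obviously help, because a cell with long memory barely contracts.

We show that this obstacle can be overcome. Consider an analytic cell of dimension $d$ with contraction factor $1-1/M$, state bound $B$ and smoothness constant $R$. On sequences of length $\mathrm{poly}(M)$, and for $d\le M$, all its states can be computed to accuracy $1/\mathrm{poly}(M)$ by a real-arithmetic circuit of depth

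$$BR\cdot\exp\!\Big(O\big((\log M)^{3/4}(\log 2d)^{1/4}\big)\Big).$$

The work per time step obeys the same bound. When $d,B,R=M^{o(1)}$, both are smaller than every power of $M$. The guarantee holds for every input sequence and needs no initial guess. To our knowledge, it is the first subpolynomial bound on both depth and work per step for this class.

The result also covers stable dense trellis layers, and the computation can be arranged as a causal dilated network. It does not cover nonsmooth activations such as ReLU, and it is an asymptotic statement with large constants.

The proof has three parts. First, we reduce the problem to a short sequence of chains of monotone polynomial equations. Second, we show that the dissipation of a monotone polynomial map satisfies an approximate triangle inequality, which gives each link of a chain a symmetric convex geometry. Third, we combine these geometries into a multiscale dictionary of perturbations. In this dictionary, independent multiplicative updates quickly halve the error.

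## 2 Background

Linear recurrences can be evaluated by parallel scans (Blelloch, 1990; Martin & Cundy, 2018). For nonlinear recurrences, Kung (1976) proved lower bounds on exact algebraic evaluation. Merrill et al. (2026) give complexity-theoretic evidence that unrestricted nonlinear RNNs resist parallelization. One can tabulate the transitions on a grid and compose the tables, an idea going back to Nievergelt (1964). For our problem this costs about $(M/\varepsilon)^{d}$ operations per step at accuracy $\varepsilon$.

Another line of work treats the whole trajectory as the solution of one system of equations. Jacobi iteration on this system (Song et al., 2021) is essentially the trellis construction. Newton-type methods perform a scan in each iteration (Danieli et al., 2023; Lim et al., 2024; Tanoh & Linderman, 2026), with a worst-case guarantee of one iteration per time step (Gonzalez et al., 2024). The closest result to ours is that of Gonzalez et al. (2025), who obtain polylogarithmic time for sufficiently predictable systems. Their global bound contains a transient factor that can be exponential in the sequence length, and their guaranteed basin of quadratic convergence has radius of order $M^{-2}$. Our subject is this dependence on $M$.

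Infinite-depth trellis networks were introduced by Bai et al. (2019b), and Winston & Kolter (2020) connected equilibrium models to monotone operators.

We use several established tools: regularized Taylor models (Nesterov, 2021), the Fitzpatrick function (Fitzpatrick, 1988), barycentric spanners (Awerbuch & Kleinberg, 2008) and the Prod update (Cesa-Bianchi et al., 2007). Our dictionary is a nonlinear relative of hierarchical bases (Yserentant, 1986). Boosting a crude hierarchical approximation to an accurate solution follows the spirit of Sherman (2013) and Adil et al. (2019).

## 3 Sequence Modeling and Stable Trellis Networks

**Notation.** Norms are Euclidean, or the induced operator norms. For a sequence $z=(z_0,\dots,z_T)$ in $\mathbb R^d$, let $\|z\|_\infty=\max_t\|z_t\|$.

**Trellis layers.** A trellis layer computes the unit at time $t$ from the units $a,b\in\mathbb R^d$ at times $t-1,t$ and from the injected inputs $x_{t-1},x_t\in\mathbb R^p$. We absorb the weights and inputs into a cell $f_t(a,b)$. Given an initial state $h_0$, the layer is the map

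$$F(z)_0=h_0,\qquad F(z)_t=f_t(z_{t-1},z_t)\quad(1\le t\le T).$$

**Definition 1.** Let $B,R\ge1$, $M\ge2$ and $\lambda=1-1/M$. Let $\Omega$ be a closed ball or box that contains $0$ and $h_0$, has all its points of norm at most $B$, and satisfies $f_t(\Omega\times\Omega)\subseteq\Omega$. The following conditions are required for every $t$ and all arguments within distance $1/R$ of $\Omega$.

- The layer is *stable with horizon $M$* if, for a fixed $\theta\in[0,1]$,
$$\|f_t(a,b)-f_t(a',b')\|^2\le\lambda^2\big(\theta\|a-a'\|^2+(1-\theta)\|b-b'\|^2\big).\tag{1}$$
- It is *$k$-smooth* if $f_t$ is $C^{k+1}$ and $\|D^jf_t\|\le j!\,R^{j-1}$ for $2\le j\le k+1$.
- It is *analytic* if it is $k$-smooth for every $k$, with the same $R$.

A stable layer is a $\lambda$-contraction in $\|\cdot\|_\infty$. Stacking it converges to a unique *equilibrium* in $\Omega^{T+1}$. Reaching accuracy $\varepsilon$ in this way can take order $M\log(1/\varepsilon)$ layers.

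**Recurrent networks.** If $f_t$ ignores $b$, we take $\theta=1$. The equilibrium is then the RNN trajectory $h_t=f_t(h_{t-1})$, and (1) is the stability condition of Miller & Hardt (2019).

**An example.** The dense cell $\tanh(W_1a+W_2b+\tilde x_t)$ is stable when $\|W_1\|+\|W_2\|\le\lambda$. It is analytic with $B=\sqrt d$ and $R=2$, by Cauchy's estimate on the strip $|\operatorname{Im}w|\le\pi/4$. Definition 1 does not require an elementwise nonlinearity, so gated cells are covered whenever they meet its conditions.

**Circuits.** Gates perform real arithmetic, square roots, selection by a comparison, or a *Taylor call*. A Taylor call returns $\sum_{j\le k}D^jf_t(w)[u,\dots,u]/j!$ for given $w,u$. For cells built from standard activations, it costs $\mathrm{poly}(k)$ times one cell evaluation (Griewank & Walther, 2008). All loops below have explicit iteration bounds and are unrolled.

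## 4 Trellis Networks, RNNs, and Shallow Networks

### 4.1 Removing the depth

**Theorem 1.** *Consider a stable trellis layer with horizon $M$ on a sequence of length $T$. Let $N=2TMd$ and $0<\varepsilon<1$. A circuit of depth $D$ and size $TD$ computes the equilibrium to within $\varepsilon$ in $\|\cdot\|_\infty$, where:*

*(a) if the layer is $k$-smooth for an even $k\ge2$,*
$$D=\big(BR\,M^{1/k}+\log(1/\varepsilon)\big)\exp\!\Big(O\big(k^2+k\sqrt{\log N\log 2d}\big)\Big);$$

*(b) if the layer is analytic,*
$$D=\big(BR+\log(1/\varepsilon)\big)\exp\!\Big(O\big((\log N)^{3/4}(\log 2d)^{1/4}\big)\Big).$$

For a recurrent network run over a finite window, no strict contraction is needed.

**Corollary 1.** *Suppose that an analytic RNN cell satisfies Definition 1 with $\lambda$ replaced by $1$. Then $T$ steps can be computed to within $\varepsilon$ with the depth and size of Theorem 1(b), where now $N=2TdB/\varepsilon$.*

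*Proof.* Multiply the cell by $1-1/M$, with $M=2TB/\varepsilon$. Each step adds at most $B/M$ to the error, and later steps do not amplify it. Apply Theorem 1(b) with accuracy $\varepsilon/2$. ∎

The circuit of Theorem 1 passes information in both temporal directions. Causality can be restored at small cost. In a *periodic causal network*, layer $i$ has a dilation $\delta_i$ and computes $z_t^{(i+1)}$ from $z^{(i)}_{t-\delta_i}$, $z^{(i)}_t$ and $x_t$. The circuit used by this unit depends only on $i$ and on $t$ modulo a period.

**Corollary 2.** *Consider analytic stable layers with horizon $M$, with $h_0=0$ and with $d,p,B,R,\log(1/\varepsilon)=M^{o(1)}$. There is a periodic causal network, with $M^{o(1)}$ layers and units of size $M^{o(1)}$, that outputs the equilibrium to within $\varepsilon$ at every position of every input sequence, of any length.*

The layout is given in Appendix A.

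### 4.2 Trellis networks and monotone chains

A map $G$ is *$\eta$-monotone* if $\langle G(x)-G(x'),x-x'\rangle\ge\eta\|x-x'\|^2$ for all $x,x'$.

**Definition 2.** A *chain* consists of maps $G_1,\dots,G_T:\mathbb R^{2d}\to\mathbb R^{2d}$. Its operator $\mathcal G(z)$ is obtained by adding the two halves of each $G_t(z_{t-1},z_t)$ into positions $t-1$ and $t$.

If all $G_t$ are continuous and $\eta$-monotone with $\eta>0$, then so is $\mathcal G$, and it has a unique zero.

**Theorem 2.** *Let the $G_t$ be $\eta$-monotone polynomial maps of degree at most $k$, given by evaluation gates. Suppose that $N\ge\max(T,2d,1/\eta)$ and $\|G_t(x)\|\le N(1+\|x\|)^k$. Then the zero of $\mathcal G$ can be computed to within $1/N$ in depth $E$ and size $TE$, where*
$$E=\exp\!\Big(O\big(k^2+k\sqrt{\log N\log 2d}\big)\Big).$$

This theorem assumes neither causality nor that the maps are gradients. We prove it in Section 5.

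**Proof of Theorem 1.** For $\tau\in[0,1]$, let $z^\tau\in\Omega^{T+1}$ be the fixed point of $\tau F$. Put $\delta_0=(40M)^{-1/k}/(20R)$. We first construct a *stage*. Given $\delta\le\delta_0$ and $z$ with $\|z-z^\tau\|_\infty\le2\delta$, it returns a point within $\delta$ of $z^\tau$.

Let $\alpha=(\lambda\theta+1-\lambda)/2$ and define

$$G_t(a,b)=\big(\alpha a,\ (1-\alpha)b+z_t-\tau f_t(z_{t-1}+a,\,z_t+b)\big).$$

Add $((1-\alpha)a+z_0-\tau h_0,\,0)$ to $G_1$, and add $(0,\alpha b)$ to $G_T$. The resulting chain has operator $\mathcal G(u)=z+u-\tau F(z+u)$. By (1), increments of the arguments and values satisfy

$$\langle\tau\Delta f,\Delta b\rangle\le\tfrac\lambda2\big(\theta\|\Delta a\|^2+(2-\theta)\|\Delta b\|^2\big).$$

Hence each $G_t$ is $\eta$-monotone on the ball of radius $1/(2R)$, with $\eta=1/(2M)$.

Let $P_t$ be the degree-$k$ Taylor polynomial of $G_t$ at $0$, and set

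$$\widetilde G_t(v)=P_t(v)+(4R\|v\|)^k\,v.$$

This is a polynomial of degree $k+1$, since $k$ is even. We claim that it is $\eta$-monotone on all of $\mathbb R^{2d}$. The Jacobian of the added term is symmetric and at least $(4R\|v\|)^kI$. For $\|v\|\le1/(2R)$,

$$\|\nabla P_t(v)-\nabla G_t(v)\|\le(k+1)(R\|v\|)^k.$$

For larger $v$,

$$\|\nabla P_t(v)-\nabla G_t(0)\|\le\sum_{j=2}^k j(R\|v\|)^{j-1}\le3(2R\|v\|)^k.$$

Both bounds are at most $(4R\|v\|)^k$, which proves the claim.

Let $u^*=z^\tau-z$, and consider the ball $\|u-u^*\|_\infty\le\delta/2$. On this ball every edge argument has norm at most $5\delta$. Each position meets at most two edges, so

$$\|\widetilde{\mathcal G}(u)-\mathcal G(u)\|_\infty\le20\delta(20R\delta)^k\le\delta/(2M).$$

The map $u\mapsto u-\mathcal G(u)$ is a $\lambda$-contraction that fixes $u^*$. Therefore $u\mapsto u-\widetilde{\mathcal G}(u)$ maps the ball into itself. By Brouwer's theorem, the unique zero of $\widetilde{\mathcal G}$ lies in the ball.

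The rescaled maps $\widetilde G_t(\delta v)/\delta$ are $\eta$-monotone and have norm $O((1+\|v\|)^{k+1})$. Theorem 2 finds their zero to within $1/2$. Undoing the scaling and adding $z$ completes the stage, at a cost independent of $\delta$.

We now move $\tau$ from $0$ to $1$, starting at $z^0=0$. For $\tau'>\tau$, contraction gives

$$\|z^{\tau'}-z^\tau\|_\infty\le(\tau'-\tau)B/(1-\tau\lambda).$$

Take steps $\tau'-\tau=\delta_0(1-\tau\lambda)/B$, stopping at $1$, and run one stage after each step. This maintains error at most $\delta_0$. Each full step multiplies $1-\tau\lambda$ by $1-\lambda\delta_0/B$, so there are $O(BR\,M^{1/k}\log M)$ steps. At $\tau=1$, a further $O(\log(2/\varepsilon))$ stages repeatedly halve the error. This proves (a).

For (b), let $k$ be the least even integer that is at least $(\log N/\log2d)^{1/4}$. ∎

## 5 Solving Polynomial Chains

This section proves Theorem 2. The sequence inputs play no further role, so we reuse $x$ for points of $\mathbb R^m$, where $m=2d$. Call a positive number *moderate* if the absolute value of its logarithm is $(k\log N)^{O(1)}$.

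### 5.1 The geometry of one edge

Fix one map $G=G_t$ and a pair $(x,y)\in\mathbb R^m\times\mathbb R^m$. Let $S$ be the skew-symmetric part of $\nabla G(x)$, which can be computed from values of $G$ by interpolation. Define

$$\Delta(x,x')=\langle G(x)-G(x'),x-x'\rangle,\qquad g(u)=G(x+u)-G(x)-Su,$$
$$\rho(u)=\langle g(u),u\rangle=\Delta(x+u,x),\qquad r=y-G(x).$$

We call $\rho$ the *dissipation*. It is at least $\eta\|u\|^2$. We measure the residual $r$ by the Fitzpatrick gap

$$\varphi=\max_u\big(\langle r,u\rangle-\rho(u)\big)=\max_{x'}\langle y-G(x'),x'-x\rangle\ \ge0.$$

The next lemma contains the consequences of polynomiality on which the analysis rests.

**Lemma 1.** *There is a constant $C=2^{O(k)}\ge1$ such that, for all $u,v$:*

*(a) $\rho(su)\le C\max(s^2,|s|^{k+1})\rho(u)$ for real $s$, and $\rho(su)\le s\rho(u)$ for $s\in[0,1]$;*

*(b) $|\langle g(u),v\rangle|\le C(\rho(u)+\rho(v))$;*

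*(c) $\Delta(x+u,x+v)\le3C(\rho(u)+\rho(v))$.*

*Proof.* Consider a polynomial of degree at most $k+1$ on $[0,1]$ or $[-1,1]^2$. Expanding it in Legendre polynomials shows that the sum of its absolute coefficients is at most $2^{O(k)}$ times its mean absolute value.

The polynomial $s\mapsto\langle g(su),u\rangle$ is nondecreasing, vanishes at $0$, and equals $\rho(u)$ at $1$. Bounding its coefficients and multiplying by $s$ gives (a).

Next consider the nonnegative polynomial

$$\Delta(x+su,x+s'v)=\rho(su)+\rho(s'v)-s'\langle g(su),v\rangle-s\langle g(s'v),u\rangle.$$

The last two terms have mean zero on $[-1,1]^2$. By (a), the mean of the whole polynomial is at most $2^{O(k)}(\rho(u)+\rho(v))$. Since it is nonnegative, its coefficients obey a bound of the same form.

Write $g=\sum_jg_j$ in homogeneous parts. For $j\ge2$, the coefficient of $s^js'$ is $-\langle g_j(u),v\rangle$. The coefficient of $ss'$ is $-2\langle g_1(u),v\rangle$, because $g_1$ is symmetric. Summing over $j$ gives (b). Setting $s=s'=1$ gives (c). ∎

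The sublevel sets of $\rho$ may be very thin and need not be convex. Nevertheless, we can find coordinates adapted to each of them.

**Lemma 2.** *For $\mu>0$ one can compute a basis $v_1,\dots,v_m$, with dual basis $v_1^*,\dots,v_m^*$, such that*
$$\rho(\pm v_i)\le\mu,\qquad \mu|\langle v_i^*,u\rangle|\le2C(\mu+\rho(u))\quad\text{for all }u.\tag{2}$$
*If $\mu$ and $1+\|x\|$ are moderate, these vectors have moderate norms and the cost is $\mathrm{poly}(m,k,\log N)$.*

*Proof.* Call a vector *valid* if it satisfies the second inequality in place of $v_i^*$. Start with the valid dual basis $\sqrt{\eta/\mu}\,e_i$.

Suppose that $\rho(v)>\mu$ for some $v=\pm v_i$. By Lemma 1(b), the vector $2g(v)/\rho(v)$ is valid. Its inner product with $v$ is $2$, so substituting it for $v_i^*$ doubles the absolute determinant of the dual basis. Recompute the primal basis and repeat.

The growth bound on $G$ gives a moderate radius $r_0$ such that $\rho(u)\le\mu$ for $\|u\|\le r_0$. Valid vectors therefore have norm at most $4C/r_0$, and Hadamard's inequality bounds the number of doublings. At termination, $\|v_i\|^2\le\mu/\eta$. ∎

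Fix a moderate scale $\Gamma>0$, and put $\kappa=256C^3m^2$. Let $\mathcal L$ be the set of numbers $\Gamma2^{-j}$ in $[\Gamma/(4\kappa T),\Gamma]$. Compute a basis $v_{\mu,i}$ for each $\mu\in\mathcal L$.

These bases serve two purposes. First, let $\hat\varphi$ be the maximum of $\langle r,u\rangle-\rho(u)$ over $u=0$ and all $u=\pm v_{\mu,i}$. Second, define an even convex cost for perturbations $(a,b)$ of $(x,y)$:

$$\gamma(a,b)=\frac1\Gamma\max_{\mu\in\mathcal L,\ i}\Big\{0,\ \ \mu|\langle v_{\mu,i}^*,a\rangle|-\mu,\ \ |\langle b-Sa,v_{\mu,i}\rangle|-\mu\Big\}.$$

When $1+\|x\|$ is moderate, there is a moderate $W$ such that

$$\gamma(U)\le W\|U\|,\qquad\gamma(U)\le1\ \Rightarrow\ \|U\|\le W.\tag{3}$$

**Lemma 3.** *(a) If $\varphi\ge\psi$ with $\psi\in[\Gamma/(4T),\Gamma]$, then $\hat\varphi\ge\psi/\kappa$.*

*(b) For every $u$, the perturbation $U=(u,\,G(x+u)-y)$ satisfies $\Gamma\gamma(U/(2C))\le\rho(u)+\varphi$.*

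*(c) If $\gamma(a,b)\le1$, then for every $u$ and every $s\ge1$,*
$$\big|\langle a,G(x+u)-y\rangle+\langle b,u\rangle\big|\le\kappa\Big(s^k\,\Gamma\big(\gamma(a,b)+1/T\big)+\frac{\rho(u)+\varphi}{s}\Big).$$

*Proof.* (a) Scale down a maximizer for $\varphi$ to obtain $u$ with $\langle r,u\rangle=\psi$. By Lemma 1(a), $\rho(u)\le\psi$. Let $s=1/(16C^2m)$, so that $\rho(su)\le Cs^2\psi=\psi/\kappa$. Choose $\mu\in\mathcal L$ with $\psi/\kappa\le\mu<2\psi/\kappa$.

By (2), the coordinates of $su$ in the basis at level $\mu$ are at most $4C$ in absolute value. Hence some $i$ has

$$|\langle r,v_{\mu,i}\rangle|\ge s\psi/(4Cm)=4\psi/\kappa\ge2\mu.$$

It follows that $\hat\varphi\ge\mu\ge\psi/\kappa$.

(b) For this perturbation, $b-Sa=g(u)-r$. The terms of $\gamma$ that involve $v^*_{\mu,i}$ are bounded by (2). For the others, use

$$|\langle g(u)-r,v_{\mu,i}\rangle|\le C(\rho(u)+\mu)+\varphi+\mu.$$

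(c) Let $\mu$ be the least element of $\mathcal L$ that is at least $\Gamma\max(\gamma(a,b),1/T)$. In its basis, $|\langle v_i^*,a\rangle|\le2$ and $|\langle b-Sa,v_i\rangle|\le2\mu$. Since $S$ is skew, the expression to be bounded equals

$$\langle a,g(u)-r\rangle+\langle b-Sa,u\rangle.$$

Apply Lemma 1(b) and the definition of $\varphi$ to $\pm sv_i$, and apply (2) to $u/s$. With Lemma 1(a), this gives

$$|\langle v_i,g(u)\rangle|\le C^2s^k\mu+\frac{C\rho(u)}s,\qquad|\langle v_i,r\rangle|\le Cs^k\mu+\frac\varphi s,$$
$$\mu|\langle v_i^*,u\rangle|\le2Cs\mu+\frac{2C^2\rho(u)}s.$$

Expanding $a$ and $u$ in the basis bounds the expression by $8C^2m\,(s^k\mu+(\rho(u)+\varphi)/s)$. Finally, $\mu\le2\Gamma(\gamma(a,b)+1/T)$ and $16C^2m\le\kappa$. ∎

### 5.2 A multiscale dictionary

A *configuration* is a sequence $\xi_t=(z_t,p_t)\in\mathbb R^m$, for $0\le t\le T$, with $p_0=p_T=0$. It assigns to edge $t$ the pair

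$$x_t=(z_{t-1},z_t),\qquad y_t=(p_{t-1},-p_t).$$

Configurations form a vector space. By telescoping, each of them satisfies

$$\sum_t\langle x_t,y_t\rangle=0.\tag{4}$$

Suppose that each edge has a cost $\gamma_t$ as in Section 5.1, satisfying (3). Write $\gamma(\xi)$ for the sum of the edge costs. For an interval $I$ of positions, write $\gamma_I(\xi)$ for the sum over edges with both ends in $I$; we call these the edges *inside* $I$.

**Lemma 4.** *There is $Q=\exp(O(\sqrt{\log N\log2d}))$ for which one can compute configurations $a_i$, intervals $I_i$ and weights $\omega_i\in(0,1]$ with the following properties.*

*(a) Each $a_i$ vanishes on all edges not inside $I_i$. Moreover, $\gamma(a_i)\le\omega_i$, and at most $T\omega_i$ edges lie inside $I_i$.*

*(b) Each edge lies inside at most $Q$ of the $I_i$, and there are at most $TQ$ indices.*

*(c) Every $\xi$ with $\gamma(\xi)\le1$ equals $Q\sum_i\sigma_ia_i$ for some $\sigma_i\in[0,1]$ with $\sum_i\omega_i\sigma_i\le1$.*

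*The depth is $\mathrm{poly}(Q,k)$ and the size is $T\,\mathrm{poly}(Q,k)$.*

*Proof.* **Spanners.** Let $\mathcal K$ be a symmetric convex body with a separation oracle, lying between two balls about the origin, and let $\Pi$ be a linear map. One can find $\operatorname{rank}\Pi$ points $e_j\in\mathcal K$ such that every point of $\Pi\mathcal K$ equals $\sum_j\beta_j\Pi e_j$ with $|\beta_j|\le4$.

To do so, replace $\Pi$ by the orthogonal projection onto its row space, and start with an orthogonal basis of that space in the inner ball. Maximize each coordinate functional over $\mathcal K$ to within a factor $2$ by the ellipsoid method (Grötschel et al., 1988). Swap in any point found with coordinate at least $2$. Each swap doubles the determinant. The cost is therefore polynomial in the dimension and the logarithm of the ratio of the radii.

**Blocks.** Let $K=\lceil\exp\sqrt{\log N\log2d}\,\rceil$ and $J=\lceil\log_K(T+1)\rceil$. Organize the positions into a $K$-ary tree of intervals of height $J$. The *levels* of a block $I$ are the powers of two in $[|I|/(T+1),1]$. There are at most $H=1+\lceil\log_2(T+1)\rceil$ of them. For a sequence on $I$, let $\partial$ extract its two endpoint values.

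For any $\xi$ with $\gamma(\xi)\le1$, let $\omega_I$ be the least level of $I$ that is at least $\gamma_I(\xi)$. Then

$$\omega_I\le2\gamma_I(\xi)+2|I|/(T+1).\tag{5}$$

Put $A=32m$. For each block $I$ and each level $\omega$, we construct at most $2m$ sequences on $I$, called *extensions*. They do not depend on $\xi$, have $\gamma_I\le\omega$, and have entries of norm at most $\sqrt mW$. At height $h$ we maintain the following property.

> For every $\xi$ with $\gamma(\xi)\le1$, some combination $\xi^I$ of the extensions at level $\omega_I$ satisfies $\partial\xi^I=\partial\xi$, and its coefficients have absolute sum at most $A^h$.

At height $0$, take the available coordinate vectors multiplied by $\sqrt mW$. The property follows from (3).

**Merging.** Let $I$ have height $h+1$. Let $c$ range over coefficient vectors for all extensions of its children, at all levels. Its dimension is at most $n=2mKH$. Let $X(c)$ be the concatenation of the resulting sequences. Define $\mathcal K_{I,\omega}$ by requiring that the coefficients belonging to each child have absolute sum at most $1$, and that

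$$\sum_j\mathrm{level}(j)\,|c_j|+\sum_{t\text{ joining two children}}\gamma_t(X(c))\le\omega.$$

By convexity, every $c$ in this body has $\gamma_I(X(c))\le\omega$, and $X(c)$ obeys the bound on entries. By (3), the body lies between balls of moderate radii. Compute a spanner $e_j$ for $\Pi=\partial X$, and take the $X(e_j)$ as the extensions of $I$ at level $\omega$.

To verify the property, let $c$ collect the coefficients of the children's combinations $\xi^{I'}$, divided by $4A^h$. These combinations have the same endpoints as $\xi$. Thus each joining edge costs at most $\gamma_t(\xi)/4$. By (5), the displayed sum is at most $\gamma_I(\xi)/2+\omega_I/2\le\omega_I$. Hence $c\in\mathcal K_{I,\omega_I}$.

Write $\partial X(c)=\sum_j\beta_j\partial X(e_j)$ with $\sum_j|\beta_j|\le8m$, and set $\xi^I=4A^hX(\sum_j\beta_je_j)$. This has the required property at height $h+1$.

**Atoms.** For each block and level, also compute a spanner of $\mathcal K_{I,\omega}\cap\ker\partial X$, working inside that kernel with $\Pi$ the identity. The images of its points under $X$ vanish at the endpoints of $I$. Extend them by zero and include them among the $a_i$, with interval $I$ and weight $\omega$. Include also the extensions of the root. Discard zero sequences and add all negatives. This gives (a), and each edge lies inside at most $2(J+1)Hn$ of the $I_i$.

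The concatenation of the children's $\xi^{I'}$, minus $\xi^I$, equals $4A^hX(c-\sum_j\beta_je_j)$. The vector in parentheses lies in $(1+8m)(\mathcal K_{I,\omega_I}\cap\ker\partial X)$. So this difference is a combination of at most $n$ atoms of weight $\omega_I$, with coefficients in $[0,5A^J]$.

By telescoping, $\xi$ is the sum of these differences over all blocks, plus $\xi^{\mathrm{root}}$. By (5), the $\omega_I$ at any one height sum to at most $4$. Properties (b) and (c) therefore hold with

$$Q=20(J+1)HnA^J.$$

The choice of $K$ gives the stated bound on $Q$. Blocks of equal height are processed in parallel, which gives the depth and size. ∎

### 5.3 Halving the gap

For a configuration $\xi$, let $\Phi(\xi)=\sum_t\varphi_t$ be its total gap. The zero $z^*$ of $\mathcal G$ extends to a configuration $\xi^*$ with $y_t^*=G_t(x_t^*)$ for every $t$.

Take $\rho_t$ and $r_t$ at $\xi$, and put $u_t^*=x_t^*-x_t$. Apply (4) to $\xi^*-\xi$, and then test the gap with $u_t^*/(2C)$:

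$$\sum_t\rho_t(u_t^*)=\sum_t\langle r_t,u_t^*\rangle\le2C\,\Phi(\xi)+\tfrac12\sum_t\rho_t(u_t^*).$$

Consequently,

$$\eta\|z-z^*\|^2\le\sum_t\rho_t(u_t^*)\le4C\,\Phi(\xi).\tag{6}$$

**Lemma 5.** *Given $\xi$ and a moderate $\Gamma\ge\Phi(\xi)$, one can compute a configuration with gap at most $\Gamma/2$, in depth $(\kappa Q)^{O(k)}$ and size $T(\kappa Q)^{O(k)}$.*

*Proof.* Since $\|z^*\|\le\|\mathcal G(0)\|/\eta$, inequality (6) shows that $1+\|z\|$ is moderate. Build the costs $\gamma_t$ at $\xi$, and then the dictionary of Lemma 4. Define

$$\xi(\sigma)=\xi+\kappa Q\sum_i\sigma_ia_i,\qquad\sigma_i\in[0,1].$$

By Lemma 3(b) and (6), $\gamma((\xi^*-\xi)/(2C))\le5C$. Convexity gives $\gamma((\xi^*-\xi)/\kappa)\le1$. Hence $\xi^*=\xi(\sigma^*)$ for some $\sigma^*$ with $\sum_i\omega_i\sigma_i^*\le1$. We search over $\sigma$ in rounds.

**Testing a candidate.** Compute $\hat\varphi_t$ at every edge of $\xi(\sigma)$, using fresh bases from Lemma 2. The bounds on the atoms ensure that these points still have moderately bounded norms.

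If $\sum_t\hat\varphi_t<\Gamma/(4\kappa)$, return $\xi(\sigma)$. This is correct. Indeed, a total gap above $\Gamma/2$ has either one term at least $\Gamma$, or terms in $[\Gamma/(4T),\Gamma]$ that sum to at least $\Gamma/4$. Lemma 3(a) excludes both cases.

**A separating inequality.** Otherwise, let $x_t'$ be the test points that attain the $\hat\varphi_t$. For a configuration $\zeta$ with edge pairs $(x_t^\zeta,y_t^\zeta)$, define

$$\ell(\zeta)=\sum_t\langle y_t^\zeta-G_t(x_t'),\,x_t'-x_t^\zeta\rangle.$$

Then $\ell(\xi(\sigma))\ge\Gamma/(4\kappa)$ and $\ell(\xi^*)=-\sum_t\Delta_t(x_t',x_t^*)$. By (4), $\ell$ is affine. With $u_t=x_t'-x_t$, its linear part on a configuration with edge pairs $(a_t,b_t)$ is

$$\ell'=\sum_t\big(\langle a_t,G_t(x_t+u_t)-y_t\rangle+\langle b_t,u_t\rangle\big).$$

Here and below, $x_t,y_t,\rho_t,\varphi_t$ refer to the base configuration $\xi$.

Let $Z=\Gamma+\sum_t\rho_t(u_t)$. Lemma 1(c), centered at $x_t^*$, together with (6) gives

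$$Z\le13C^2\Gamma-3C\,\ell(\xi^*)\le\kappa^2\big(\ell(\xi(\sigma))-\ell(\xi^*)\big).$$

Thus the numbers $q_i=\ell'(a_i)/Z$ satisfy

$$\sum_iq_i(\sigma_i-\sigma_i^*)\ge\nu,\qquad\nu=\frac1{\kappa^3Q}.$$

**Clipping.** Put $s=2\kappa Q/\nu$ and $L=2\kappa s^k$. By Lemmas 3(c) and 4(a),

$$|q_i|\le L\omega_i+\frac\kappa{sZ}\sum_{t\text{ inside }I_i}\big(\rho_t(u_t)+\varphi_t\big).$$

By Lemma 4(b), the second terms sum over $i$ to at most $\kappa Q/s=\nu/2$. Let $\hat q_i$ be $q_i/(L\omega_i)$ clipped to $[-1,1]$. Since $|\sigma_i-\sigma_i^*|\le1$,

$$\sum_i\omega_i\hat q_i(\sigma_i-\sigma_i^*)\ge2\beta,\qquad\beta=\frac{\nu}{4L}.\tag{7}$$

**Updating.** Start with $w_i=1/(TQ)$. In each round use $\sigma_i=w_i/(1+w_i)$, and after a failed test multiply $w_i$ by $1-\beta\hat q_i$.

An update changes $\log(1+w_i)$ by at most $-\beta\hat q_i\sigma_i$. It changes $\log w_i$ by at least $-\beta\hat q_i-\beta^2$. Also, $\log(1+w)\ge\sigma_i^*\log w$ for all $w>0$. After $j$ failed tests, these facts give

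$$\beta\sum_{\text{rounds}}\hat q_i(\sigma_i-\sigma_i^*)\le\frac1{TQ}+\sigma_i^*\big(\log(TQ)+j\beta^2\big).$$

Multiply by $\omega_i$, sum over $i$, and use (7):

$$2j\beta^2\le1+\log(TQ)+j\beta^2.$$

Hence $j\le(1+\log(TQ))/\beta^2=(\kappa Q)^{O(k)}$.

Each round consists of edge computations and sums over intervals that overlap at most $Q$ times. It has depth $\mathrm{poly}(Q,k)$ and size $T\,\mathrm{poly}(Q,k)$. ∎

**Proof of Theorem 2.** Start from $\xi=0$. Its gap is at most $\sum_t\|G_t(0)\|^2/(4\eta)\le N^4$. Apply Lemma 5 until $\Gamma\le\eta/(4CN^2)$. This takes $O(k+\log N)$ applications, and (6) then gives the required accuracy. Since $\kappa=2^{O(k)}d^2$, the depth and size are as stated. ∎

## 6 Discussion

The trellis construction ties feed-forward depth to memory length. For analytic stable cells with subpolynomial dimension, state bound and smoothness constant, we have shown that subpolynomial depth suffices, with almost linear total work. Within this class, long memory does not force long sequential computation.

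Several questions remain. We do not know whether polylogarithmic depth is possible with almost linear work. Our bounds are uninformative when $d$ is comparable to $M$, and we have worked in exact real arithmetic without analyzing rounding. The network of Corollary 2 depends periodically on position, so a fully time-invariant version is also open. Finally, the dictionary of Lemma 4 is expensive to construct. It would be interesting to know whether a dilated network can learn such a dictionary from data.

## A Expressing the Solver as a Causal Network

We prove Corollary 2. Write $h_t$ for the equilibrium. Positions $t\le0$ are marked as padding and use $f_t=0$.

**Restarting.** Consider two equilibria with the same cells and different initial states. By (1), their distances satisfy $e_t\le\lambda\max(e_{t-1},e_t)$, and hence $e_t\le\lambda e_{t-1}$. Let $P$ be the least power of two that is at least $M\log(2B/\varepsilon)$. Restarting from zero $P$ steps earlier costs at most $\varepsilon/2$. Errors in initial states are never amplified.

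We run each solve below to accuracy $\varepsilon/(2\log_2P+4)$ and project its result onto $\Omega$. By Theorem 1(b), there is $D=M^{o(1)}$ with the following property. For every $\ell\le P$, a segment of length at most $3\ell$ has a solver of depth at most $D$ and size at most $\ell D$. After inserting copy trees and enlarging $D$, we may assume that $p,d\le D$ and that each gate meets at most $D$ wires.

**Laying out one solve.** Suppose that the data for such a solve lie at positions in $[b-3\ell,b]$. We deliver its final state to position $b+\ell$ using only rightward moves.

If $\ell<8D$, gather the data at $b$, evaluate the whole circuit there, and shift the answer to $b+\ell$.

Otherwise, choose a power of two $n\in(\ell/(8D),\ell/(4D)]$. Move each datum by a multiple of $n$ into $(b-n,b]$, using the dilations $n,2n,4n,\dots$. Treat these $n$ positions as processors and distribute the gates evenly among them. Each processor holds $\mathrm{poly}(D)$ gates and values.

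Before each layer of gates, every processor must send and receive $\mathrm{poly}(D)$ values. By bipartite edge coloring, these transfers split into $\mathrm{poly}(D)$ partial permutations. Route them simultaneously through copies of a Beneš network (Beneš, 1965).

In a stage of that network, values move by $0$ or $\pm2^i$, and each $i<\log_2n$ occurs at most twice. Shift all processors right by $2^i$ during the stage. The moves become $0$, $2^i$ or $2^{i+1}$, which two causal layers of dilation $2^i$ can perform.

The total drift is at most $2nD\le\ell/2$. Finally, shift the outputs to $b+\ell$ according to the binary expansions of their distances. The layout has $O(D\log(2\ell))$ layers and units of size $\mathrm{poly}(D)$.

**Combining the solves.** Process $\ell=P,P/2,\dots,1$ in this order. For every multiple $b$ of $\ell$, we deliver an estimate of $h_b$ to position $b+\ell$.

For $\ell=P$, start from zero at time $b-P$. For $\ell<P$, one of $b-2\ell$ and $b-3\ell$ is a multiple $b'$ of $2\ell$. The estimate of $h_{b'}$ is already at position $b'+2\ell\le b$, and we solve from there.

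At each scale, all solves share one dilation schedule, and each position takes part in at most five of them. The pattern has period $P$. At the end, position $t$ holds an estimate of $h_{t-1}$, and one local solve of length one gives $h_t$.

Each output has passed through $\log_2P+2$ solves, so its error is at most $\varepsilon$. The total depth is $O(D\log^2P)=M^{o(1)}$. ∎
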